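# The Price of Nearly Deepest Benders Cuts under Nonnegative Linking Coefficients and Fixed Costs

Claude

*Autonomous unpublished manuscript*

**Abstract.** Deepest cuts accelerate Benders decomposition in experiments, where they are often approximated from a few cheaper subproblems. Hosseini and Turner proved that one linearly normalized subproblem comes within an explicit factor of the maximum $\ell_p$-depth when the linking matrix has constant sign. We determine how far this guarantee can be improved when the linking matrix and the cost vector $f$ of the $n$ master variables are nonnegative. We study procedures that see an instance only through the cuts returned by classical subproblems and by Minimal Infeasible Subsystems (MIS) subproblems with positive projective weights. For every $n$, $f$, $p\in[1,\infty]$ and factor $\alpha\ge32$, we give a formula for the worst-case number of subproblems, tight up to absolute constants in the count and in $\alpha$. The upper bound is deterministic, and the lower bound allows randomization. With unit costs, fixed $p<\infty$ and fixed $\alpha\ge32$, the number is $\Theta(n\log n)$. For one subproblem we find the optimal factor exactly, and for $p=1$ it is that of Hosseini and Turner. We also find the optimal order of the factor for $k$ MIS subproblems with deterministic weights, both adaptive and fixed in advance.

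## 1. Introduction

The decomposition method of Benders (1962) solves a mixed-integer program by alternating between a master problem and a linear subproblem that supplies cuts. Its speed depends on which cuts are supplied. Magnanti and Wong (1981) proposed Pareto-optimal cuts, and Fischetti et al. (2010) selected cuts through a linear normalization, known as the MIS subproblem. Conforti and Wolsey (2019) and Brandenberg and Stursberg (2021) explained when such normalizations yield facets. Cadoux (2010) related the deepest disjunctive cut to facet-defining ones.

Hosseini and Turner (2025) introduced $\ell_p$-deepest Benders cuts, together with two ways to avoid the full separation problem. The first is a single MIS subproblem with their relaxed $\ell_1$ weights, whose loss in depth is bounded in their Corollary 2. The second is the Guided Projections Algorithm (GPA), which calls the classical subproblem repeatedly. Their experiments stop GPA after at most ten calls, and no depth guarantee is given for a stopped run. This leaves open whether Corollary 2 is best possible, and how much depth further subproblems can buy.

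We answer both questions for nonnegative linking matrices and costs, by (i) finding the exact optimal factor for one subproblem, (ii) characterizing, for each cost vector and up to absolute constants, the number of black-box subproblems needed for a factor $\alpha\ge32$, and (iii) separating adaptive from fixed MIS weights.

The closest earlier bounds that we know of come from price-directive decomposition. For $f=0$ and $p=\infty$, combining MIS cuts is a min-max resource sharing problem. Grigoriadis and Khachiyan (1996) determined its complexity at fixed accuracy up to a logarithmic factor. Diakonikolas and Kornowski (2026) study the oracle complexity of packing and covering programs. Fixed costs take us outside these monotone settings, since cut coefficients can then have both signs and cancel. This cancellation produces the $n\log n$ term. General-purpose bounds (Nemirovski and Yudin 1983) scale with the dimension and a condition number. Ours depend only on $n$, $f$, $p$ and $\alpha$, and can be far below $n$.

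Sections 1.1 and 1.2 fix the model. Section 2 gives a facility location example and settles the case of one subproblem. Section 3 contains the main theorem, Section 4 treats MIS subproblems alone, and Section 5 concludes. All proofs are in Appendix A.

### 1.1. Deepest Cuts

Consider the problem
$$\min\{c^\top x+f^\top y:\ Ax+By\ge b,\ x\ge0,\ y\in Y\},\qquad Y\subset\mathbb Z^n .$$
**Throughout, $B\ge0$ and $f_1\ge\dots\ge f_n\ge0$**, as in facility location and network design. Let
$$Q(y)=f^\top y+\min\{c^\top x:Ax\ge b-By,\ x\ge0\}.$$
We assume that $Q>-\infty$ and that its epigraph $\mathcal E\subset\mathbb R^{n+1}$ is nonempty. The set $Y$ plays no role in separation, and in our examples it can be $\{0,1\}^n$.

Fix an incumbent $\hat z=(\hat y,\hat\eta)\notin\mathcal E$ and exponents with $1/p+1/q=1$. Let $\Pi=\{(\pi,\pi_0)\ge0:A^\top\pi\le\pi_0c\}$. In the coordinates $(u,u_0)=(y-\hat y,\eta-\hat\eta)$, each element of $\Pi$ gives the Benders cut
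$$\sigma^\top u+\pi_0(u_0-f^\top u)\ge\nu, \tag{1}$$
where $\sigma=B^\top\pi\ge0$, and $\nu=\pi^\top(b-B\hat y)+\pi_0(f^\top\hat y-\hat\eta)$ is the violation. The *depth* of the cut is $\nu/\|(\sigma-\pi_0f,\pi_0)\|_p$. The cut is *extreme* if $(\pi,\pi_0)$ spans an extreme ray of $\Pi$.

The maximum depth is $d^*=\operatorname{dist}_q(\hat z,\mathcal E)$ (Hosseini and Turner 2025, Theorem 1). By the same duality, if finitely many cuts define a polyhedron $\mathcal C\not\ni\hat z$, their deepest nonnegative combination has depth $\operatorname{dist}_q(\hat z,\mathcal C)$. We call $d^*/\operatorname{dist}_q(\hat z,\mathcal C)\in[1,\infty]$ the *ratio* of these cuts.

Let $\mathbf 1$ be the all-ones vector and $\mathbf 1_J$ the indicator vector of $J$. We write
$$F_k=\sum_{j\le k}f_j,\qquad F=F_n,\qquad \Lambda=\|(f,1)\|_p,$$
$$R=\|(\mathbf 1,F)\|_q,\qquad R_1=\|(\mathbf 1,F+\Lambda)\|_q .$$

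### 1.2. Counting Subproblems

A *procedure* knows $n,f,p$ and $\hat z$, and may make two kinds of calls.

- A **classical call** at any $y\in\mathbb R^n$ returns an optimality cut that is tight at $(y,Q(y))$ if $Q(y)<\infty$. Otherwise it returns a feasibility cut violated by $y$.
- An **MIS call** with weights $\omega\in\mathbb R^n_{>0}$ and $w_0>0$ returns a cut that maximizes $\nu$ subject to $\omega^\top\sigma+w_0\pi_0\le1$.

The procedure sees only the coefficients of each cut, and any admissible answer may be returned. Its ratio is that of all the cuts it receives. The relaxed $\ell_1$ rule is the MIS call with weights $(\mathbf 1,1+F)$. GPA, started with no constraints, is a procedure that makes classical calls.

**Definition 1.** $T(\alpha)$ is the least $k$ for which some possibly randomized procedure with at most $k$ calls has ratio at most $\alpha$ with probability at least $1/2$. This must hold for every instance with the given $n$ and $f$, every incumbent, and every admissible way of answering.

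**Lemma 1.** *(a) Every cut satisfies $\|(\sigma-\pi_0f,\pi_0)\|_p\le\|\sigma\|_p+\Lambda\pi_0$. (b) An MIS call has a finite optimal value $\nu\ge d^*/\|(\omega,f^\top\omega+w_0)\|_q$.*

## 2. The Depth of a Few Extreme Cuts

Both kinds of call can always be answered by an extreme cut. Our first bound concerns extreme cuts however they are found, so it also applies to methods that know the whole instance. For $1\le k\le n$, let
$$\Psi(k)=\frac{\|(\mathbf 1,F-F_k)\|_q}{k^{1/q}} .$$
This function is nonincreasing, and $\Psi(n)=1$.

**Theorem 1.** *For every $n,f,p$ and $\varepsilon>0$, there is an uncapacitated facility location instance with opening costs $f$ and the following properties.*

*(a) At some incumbent, every extreme cut has ratio at least $R_1-\varepsilon$.*

*(b) For each $k\le n$, at some incumbent, every set of $k$ extreme cuts has ratio at least $\Psi(k)-\varepsilon$.*

The instance has large assignment costs, and its cuts refer to a single variable $\eta$. Part (b) adapts the sparsity argument familiar from lower bounds for Frank–Wolfe methods (Jaggi 2013).

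**Corollary 1.** *The best ratio that one call can guarantee is exactly $R_1$. The MIS call with weights $(\mathbf 1,\Lambda)$ attains it.*

The guarantee of Hosseini and Turner is $\|(\mathbf 1,1+2F)\|_q$, which lies between $R_1$ and $2R_1$. It equals $R_1$ for $p=1$, the norm they recommend.

## 3. The Number of Subproblems

Theorem 1 says nothing once $k\ge n$. There is a second obstacle: an approximate projection onto $\mathcal E$ must be located accurately in the coordinates with large costs. For $\alpha\ge1$, define
$$\kappa(\alpha)=\min\{k\ge1:\Psi(k)\le\alpha\},\qquad H(\alpha)=\sum_{j=1}^n\ln^+\frac{j^{1/p}f_j}{\alpha},$$
where $\ln^+t=\ln\max\{t,1\}$, and let $N(\alpha)=\kappa(\alpha)+H(\alpha)$. Our main result says that these two obstacles account for the whole cost.

**Theorem 2.** *For every $n$, $f\ge0$, $p\in[1,\infty]$ and $\alpha\ge1$, over instances with $B\ge0$,*
$$T(32\alpha)\le24\,N(\alpha)\qquad\text{and}\qquad T(\alpha)\ge\frac{N(200\alpha)}{112}.$$
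*The upper bound is attained by a deterministic procedure that makes one MIS call followed by classical calls.*

**Corollary 2.** *Fix $p$ and $\alpha\ge32$. As $n\to\infty$, $T(\alpha)$ is as follows.*

| | $p=1$ | $1<p<\infty$ | $p=\infty$ |
|---|---|---|---|
| $f=0$ | $1$ | $\Theta(n)$ | $\Theta(n)$ |
| $f=\mathbf 1$ | $\Theta(n\log n)$ | $\Theta(n\log n)$ | $\Theta(n)$ |

**Remark 1.** Hosseini and Turner let $\eta$ bound the total cost so that depth reflects $f$. Letting it bound only $c^\top x$ corresponds to $f=0$. For the $\ell_1$-norm and unit costs, their choice therefore raises the worst-case price of a nearly deepest cut from one subproblem to order $n\log n$.

### 3.1. A Centroid Algorithm

We use the center-of-gravity method of Levin (1965) and Newman (1965), with two changes. The first replaces volume by a measure adapted to $f$. Since $\sigma\ge0$, it is enough to approximate the projection from above, and the measure exploits this.

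**Lemma 2.** *For $\alpha\ge1$, there is a log-concave probability measure $\mu$ on $\mathbb R^n$ such that, whenever $\|u\|_q\le1$, the set*
$$S(u)=\{\omega:\ \omega\ge u,\ \ f^\top(\omega-u)\le7\alpha,\ \ \|\omega\|_q\le8\alpha\}$$
*has measure at least $\exp(-9\kappa(\alpha)-H(\alpha))$.*

The second change deals with the unknown scale $d^*$. The reciprocal $t$ of the scale becomes one more coordinate, and the cuts remain linear in $(\omega,t)$. This avoids a restart at every scale.

**Algorithm 1 (Centroid Algorithm).**

- **Step 0.** Make the MIS call $(\mathbf 1,\Lambda)$, and let $\lambda$ be its value. Let $P$ be the product of $\mu$ and the uniform distribution on $(0,1/\lambda]$. Set $W=\{\omega:\|\omega\|_q\le8\alpha\}\times(0,1/\lambda]$.
- Repeat Steps 1 and 2 for $\lceil22N(\alpha)\rceil$ rounds, stopping early if $P(W)=0$.
- **Step 1 (Cut generation).** Let $(\bar\omega,\bar t)$ be the $P$-centroid of $W$. Make a classical call at the $y$-part of $\bar z=\hat z+(\bar\omega,8\alpha)/\bar t$.
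- **Step 2 (Localization).** If $\bar z$ violates the returned cut, intersect $W$ with $\{\sigma^\top\omega+\pi_0(8\alpha-f^\top\omega)\ge\nu t\}$. Otherwise intersect $W$ with $\{t>\bar t\}$.

We count only subproblems and make no claim about the cost of computing centroids.

### 3.2. A Matching Family of Instances

The term $\kappa$ in the lower bound comes from Theorem 1. For the term $H$, we hide a point in a random sequence of nested boxes. Nested constructions go back to Nemirovski and Yudin (1983), and Braun et al. (2017) analyzed random ones.

The difficulty here is that $B\ge0$ caps the slope of $Q$ in coordinate $j$ at $f_j$. Bounding each coordinate separately from above would lose the factor that yields $n\log n$. We instead bound each coordinate from below and only their *average* from above. A coordinate joins the construction once its cost can support the required slope.

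## 4. Several Linear Normalizations

We now allow only MIS calls. Let $\rho_{\rm ad}(k)$ be the infimum of the ratios guaranteed by deterministic procedures with $k$ such calls. Define $\rho_{\rm fix}(k)$ likewise, but with all weights chosen before the first call.

### 4.1. Adaptive Weights

Algorithm 2 penalizes the coordinates used by earlier cuts. It is mirror descent with the logarithmic barrier (see, e.g., Foster et al. 2016), and is related to the logarithmic potential of Grigoriadis and Khachiyan (1996). For $\varepsilon>0$, put
$$\gamma=\frac1{1+\varepsilon},\qquad c_\varepsilon=\frac{1+\ln(1+1/\varepsilon)}{\varepsilon},\qquad r=c_\varepsilon k^{1/q},$$
$$\Omega=\{\omega\ge\mathbf 1:\|\omega-\mathbf 1\|_q\le r\},\qquad D(\omega,\omega')=\sum_j\Big(\frac{\omega_j}{\omega'_j}-1-\ln\frac{\omega_j}{\omega_j'}\Big).$$

**Algorithm 2 (Reweighted MIS Algorithm).**

- **Step 0.** Set $\omega^1=\mathbf 1$. Perform Steps 1 and 2 for $t=1,\dots,k$, and output the sum of the cuts.
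- **Step 1 (Cut generation).** Make the MIS call $(\omega^t,r\Lambda)$, obtaining $(\sigma^t,\pi_0^t,\nu^t)$.
- **Step 2 (Reweighting).** Let $\omega^{t+1}$ minimize $D(\omega,\omega^t)-\gamma\,\omega^\top\sigma^t$ over $\Omega$.

**Theorem 3.** *For every $n,f,p$, every $k\ge1$ and every $\varepsilon>0$,*
$$\max\Big\{\Lambda,\ \frac R{k^{1/q}}-\Lambda\Big\}\le\rho_{\rm ad}(k)\le(1+\varepsilon)^2\Big(\frac R{k^{1/q}}+3c_\varepsilon\Lambda\Big),$$
*and Algorithm 2 achieves the upper bound. In particular, $\rho_{\rm ad}(k)=(1+o(1))R/k^{1/q}$ whenever $\Lambda=o(R/k^{1/q})$.*

### 4.2. Fixed Weights

Fixed weights allow the subproblems to be solved in parallel. Above the floor $\Lambda$, however, the same improvement takes exponentially more of them.

**Theorem 4.** *For every $n,f,p$ and $k\ge1$, with absolute implied constants,*
$$\rho_{\rm fix}(k)=\Theta\Big(\Lambda+\frac R{(1+\log_2k)^{1/q}}\Big).$$

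For example, take Euclidean depth and unit costs. If $2\le k=o(n)$, fixed weights give a ratio of order $n/\sqrt{\log k}$, and adaptive weights give $(1+o(1))n/\sqrt k$. No number of MIS calls guarantees a ratio below $\sqrt{n+1}$. Once classical calls are allowed, order $n\log n$ calls give ratio 32.

## 5. Conclusions

For nonnegative linking matrices and costs, the guarantee of the relaxed $\ell_1$ normalization is optimal among single calls for $p=1$, and within a factor of two of optimal for every $p$. Theorem 2 determines the return on further calls for each cost vector, up to absolute constants in the count and the ratio. Its lower bound applies to GPA and to any other way of guiding the classical oracle in our model.

These are worst-case results about one separation step, so they do not conflict with the reported practical success of ten GPA calls. We have not determined $T(\alpha)$ for $\alpha$ close to one, and we have not tested the algorithms computationally.

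## Appendix A. Proofs of Statements

### A.1. Proof of Lemma 1

Part (a) is the triangle inequality. In (b), the normalization bounds $(\sigma,\pi_0)$. Since (1) holds at a point of $\mathcal E$, it also bounds $\nu$.

Scale a deepest cut so that $\|(\sigma-\pi_0f,\pi_0)\|_p=1$ and its violation is $d^*$. By Hölder's inequality,
$$\omega^\top\sigma+w_0\pi_0=\omega^\top(\sigma-\pi_0f)+(f^\top\omega+w_0)\pi_0\le\|(\omega,f^\top\omega+w_0)\|_q .$$
Dividing the cut by the right-hand side makes it feasible for the call. ∎

### A.2. Proof of Theorem 1

Take $n$ facilities, $n$ customers and a large $M>1$. Let $c_{ii}=0$ and $c_{ij}=M^i$ for $j\ne i$. The constraints are $\sum_jx_{ij}\ge1$ and $y_j-x_{ij}\ge0$, with multipliers $\pi_i$ and $\pi_{ij}$. The cone $\Pi$ is given by nonnegativity and $\pi_i-\pi_{ij}\le\pi_0c_{ij}$.

The section $\pi_0=1$ is a product over customers. At a vertex, $\pi_{ij}=(\pi_i-c_{ij})^+$ and $\pi_i\in\{0,M^i\}$. An extreme ray with $\pi_0=0$ either has a single nonzero entry $\pi_{ij}$, or has $\pi_i=\pi_{i1}=\dots=\pi_{in}$ for one customer and zeros elsewhere. Hence every extreme cut is a multiple of one of the valid inequalities
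$$y_j\ge0,\qquad \mathbf 1^\top y\ge1,\qquad \eta\ge f^\top y+\sum_{i\in S}M^i(1-y_i)\quad(S\subseteq\{1,\dots,n\}). \tag{2}$$

Let $\hat z=(0,\hat\eta)$ with $\hat\eta\le F$ fixed, and let $M\to\infty$. Since $(\mathbf 1,F)\in\mathcal E$, the projections of $\hat z$ stay bounded. By (2) with $|S|\le1$, their limit points satisfy $y\ge\mathbf 1$ and $\eta\ge F$. Thus
$$d^*\to\|(\mathbf 1,F-\hat\eta)\|_q .$$

(a) Take $\hat\eta=-\Lambda$, so that $d^*\to R_1$. The first two kinds of cut in (2), and the cut with $S=\emptyset$, have depth at most 1. If $j=\max S$, the violation is $(1+o(1))M^j$ and the norm is at least $M^j-f_j$. So every extreme cut has depth at most $1+o(1)$.

(b) Take $\hat\eta=F_k$. Given $k$ extreme cuts, choose a set $J$ of size $k$ that contains $\max S$ for each nonempty $S$ occurring among them. Put $\delta=1/(M-1)$, and consider the point $(y,\eta)=(1+\delta)(\mathbf 1_J,F_k)$.

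This point satisfies the first two kinds of cut and $\eta\ge f^\top y$. If $j=\max S\in J$, then
$$\sum_{i\in S}M^i(1-y_i)\le-\delta M^j+\sum_{i<j}M^i\le0 .$$
It therefore satisfies all $k$ cuts. Its distance from $\hat z$ does not depend on $J$ and tends to $k^{1/q}$. ∎

### A.3. Proof of Corollary 1

By Lemma 1(a), the cut returned for $(\mathbf 1,\Lambda)$ has norm at most $\mathbf 1^\top\sigma+\Lambda\pi_0\le1$. Its depth is thus at least its violation $\lambda$, and $\lambda\ge d^*/R_1$ by Lemma 1(b).

For the lower bound, note that every call can be answered by an extreme cut. A classical call can use a vertex or an extreme ray of the dual polyhedron. An MIS call can use a nonzero vertex of the truncated cone, which lies on an extreme ray of $\Pi$. Now apply Theorem 1(a). ∎

### A.4. Proof of Lemma 2

Write $k=\kappa(\alpha)$, $H=H(\alpha)$ and $h=\min\{2k,n\}$. From $\Psi(k)\le\alpha$ we have
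$$(n/k)^{1/q}\le\alpha,\qquad F-F_k\le\alpha k^{1/q}. \tag{3}$$
Call the coordinates $j\le h$ the head and the others the tail. Under $\mu$, the head is uniform on the $\ell_q$-ball of radius 2 in $\mathbb R^h$. Independently, each tail coordinate is
$$\omega_j=k^{-1/q}(1+X_j/q),$$
where the $X_j$ are independent exponential variables of mean 1. For $q=\infty$ this means $\omega_j=1$. The measure has a log-concave density on the affine hull of its support. Fix $u$ with $\|u\|_q\le1$.

*Head.* Consider the box
$$0\le\omega_j-u_j\le\min\{h^{-1/q},\ \alpha/(hf_j)\}\qquad(j\le h),$$
where $\alpha/0=\infty$. It lies in the ball, and on it $\sum_{j\le h}f_j(\omega_j-u_j)\le\alpha$.

The ball is contained in the $\ell_1$-ball of radius $2h^{1/p}$, so its volume is at most $(4h^{1/p})^h/h!\le(4eh^{-1/q})^h$. The box therefore has probability at least
$$(4e)^{-h}\exp\Big(-\sum_{j\le h}\ln^+\frac{h^{1/p}f_j}\alpha\Big)\ge(4e)^{-h}e^{-H-h}\ge e^{-7k-H}.$$
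Here we used $\sum_{j\le h}\ln(h/j)\le h$ and $h\le2k$.

*Tail.* Suppose that the tail is nonempty, and restrict all vectors in this part to it. For $q<\infty$, Bernoulli's inequality gives
$$\Pr(\omega_j\ge u_j)=\exp\big(-q(k^{1/q}u_j-1)^+\big)\ge\exp(-k|u_j|^q).$$
Hence $\Pr(\omega\ge u)\ge e^{-k}$. Conditioned on this event, $\omega_j=\max\{u_j,k^{-1/q}\}+\zeta_j$, where $\zeta_j$ is distributed as $k^{-1/q}X_j/q$.

Since $\mathbb EX_j^q=\Gamma(q+1)\le q^q$, Jensen's inequality and (3) give $\mathbb E\|\zeta\|_q\le\alpha$. Also $\mathbb Ef^\top\zeta\le\alpha$ by (3). By Markov's inequality, $\|\zeta\|_q+f^\top\zeta\le4\alpha$ with conditional probability at least $1/2$. For $q=\infty$, both events hold surely, with $\zeta=0$.

Each tail cost is at most $(F-F_k)/k$, and the tail costs sum to at most $F-F_k$. Their $\ell_p$-norm is therefore at most $(F-F_k)/k^{1/q}\le\alpha$. On the two events, the tail satisfies
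$$f^\top(\omega-u)\le f^\top|u|+k^{-1/q}f^\top\mathbf 1+f^\top\zeta\le6\alpha,$$
$$\|\omega\|_q\le1+(n/k)^{1/q}+4\alpha\le6\alpha .$$

Together, the head and tail events imply $\omega\in S(u)$. Their joint probability is at least $\frac12e^{-8k-H}\ge e^{-9k-H}$. ∎

### A.5. Proof of Theorem 2: Upper Bound

We use the log-concave form of Grünbaum's inequality (Lovász and Vempala 2007): under a log-concave probability density, every closed half-space containing the centroid has probability at least $1/e$.

In Algorithm 1 the set $W$ stays convex, and each round removes its intersection with such a half-space. Write $k=\kappa(\alpha)$, $H=H(\alpha)$ and $N=k+H$. At termination,
$$P(W)\le(1-1/e)^{22N}<e^{-10N}. \tag{4}$$
The number of calls is at most $22N+2\le24N$.

Let $\mathcal C$ be the polyhedron defined by all returned cuts. Let $\hat z+(u,u_0)$ be a point of $\mathcal C$ nearest to $\hat z$, at distance $L$. By A.3, $L\ge\lambda\ge d^*/R_1$. Suppose that $d^*>32\alpha L$. We claim that the final set $W$ contains
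$$Z=\{(\omega,t):\ 1/(2L)\le t\le1/L,\ \ \omega\in S(tu)\}.$$
It does so initially, because $L\ge\lambda$.

Let $(\omega,t)\in Z$. Then $\|t(u,u_0)\|_q\le1$, so $tu_0\le\alpha$. Every returned cut has $\sigma\ge0$ and $\pi_0\ge0$, and hence
$$\sigma^\top\omega+\pi_0(8\alpha-f^\top\omega)\ \ge\ t\sigma^\top u+\pi_0(\alpha-tf^\top u)\ \ge\ t\nu .$$
So the first kind of update keeps $Z$. The second kind occurs only if $\bar z\in\mathcal E$. In that case $d^*\le16\alpha/\bar t$, so $\bar t<1/(2L)$ and $Z$ is again kept. This proves the claim.

It remains to measure $Z$. By (3) and $\max\{1,f_1/\alpha\}\le e^H$,
$$R_1\le n^{1/q}+2F+1\le4\alpha k+2kf_1\le6\alpha ke^H .$$
The interval for $t$ therefore has probability
$$\frac\lambda{2L}>\frac{16\alpha\lambda}{d^*}\ge\frac{16\alpha}{R_1}\ge e^{-k-H}.$$
Lemma 2 gives $P(Z)\ge e^{-10k-2H}\ge e^{-10N}$, which contradicts (4). Hence $d^*\le32\alpha L$. ∎

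### A.6. Proof of Theorem 2: Lower Bound

Answering with extreme cuts on the instance of Theorem 1(b) shows that $T(\alpha)\ge\kappa(\alpha)\ge\kappa(200\alpha)$. It therefore suffices to prove
$$T(\alpha)\ge H(200\alpha)/111 .$$
We may assume that $H(200\alpha)>0$. Let $s$ be the largest index with $s^{1/p}f_s>200\alpha$, and put $\beta=2\alpha s^{1/q}$.

**Step 1: Levels.** Among the numbers $V=16\beta\cdot32^l$, $l=0,1,\dots$, keep those for which some $a\in\{1,2,4,\dots\}$ with $a\le s$ satisfies $af_a\ge V$.

If $j\le s$ and $jf_j\ge2V$, then the largest power of two not exceeding $j$ qualifies. In particular $16\beta$ is kept, because $sf_s>100\beta$. List the kept values as $V_1>\dots>V_m=16\beta$, so that $V_{i+1}=V_i/32$. Let $a_i$ be the largest power of two that qualifies for $V_i$. Then $a_1\le\dots\le a_m$.

Every $j\le s$ with $jf_j\ge2V_i$ satisfies $j<2a_i$. Counting these pairs $(i,j)$ and using $s!\ge(s/e)^s$, we obtain
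$$2\ln32\sum_ia_i\ \ge\ \sum_{j\le s}\ln\frac{jf_j}{32\beta}\ \ge\ \sum_{j\le s}\ln\frac{s^{1/p}f_j}{64e\alpha}\ \ge\ H(200\alpha). \tag{5}$$
For the last inequality, $64e<200$ makes every summand positive and at least the corresponding term of $H(200\alpha)$. The terms of $H(200\alpha)$ with $j>s$ vanish.

**Step 2: A random function.** For each level $i$, independent fair coins determine offsets $\theta^i_j\in\{0,3/4\}$ for $j\le a_i$. If $a_i=1$, one coin determines $\theta^i_1$. Otherwise we split the $a_i$ coordinates into fixed pairs, and one coin per pair decides which member receives $3/4$, the other receiving 0. In this case the mean offset is always $3/8$.

For $v\in[0,1]^s$, define $\xi^1=v$ and
$$\xi^{i+1}_j=16(\xi^i_j-\theta^i_j)\quad(j\le a_i),\qquad \xi^{i+1}_j=\xi^i_j=v_j\quad(j>a_i).$$
Put
$$\varphi_i(v)=\max\Big\{\max_{j\le a_i}(\theta^i_j-\xi^i_j),\ \ \frac1{a_i}\sum_{j\le a_i}(\xi^i_j-\theta^i_j)-\frac1{16}\Big\},$$
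$$G(v)=\max\{\beta,\ V_1\varphi_1(v),\dots,V_m\varphi_m(v)\}.$$
We call the last affine function in $\varphi_i$ its averaging piece. The construction has three properties.

*(P1) Every affine piece of $G$ has slope at most $f_j$ in coordinate $j$.* Only averaging pieces have positive slopes. Let $j\le a_i$, and let $i_0$ be the first level with $a_{i_0}\ge j$. The slope at level $i$ is
$$V_i16^{i-i_0}/a_i\le V_{i_0}/a_{i_0}\le f_{a_{i_0}}\le f_j .$$

*(P2) Some $v^\circ\in[0,1]^s$ has $\varphi_i(v^\circ)\le0$ for all $i$.* Set $\xi^{m+1}=0$ and solve backwards. By induction, $\xi^i\in[0,1]^s$ and $0\le\xi^i_j-\theta^i_j\le1/16$ for $j\le a_i$.

*(P3) If $\varphi_i(v)\ge1/16$, then $G(v)=\max_{l\le i}V_l\varphi_l(v)$.* At level $l+1$, the coordinate pieces with $j\le a_l$ are at most $3/4+16\varphi_l$, and the others are at most $3/4$. The averaging piece is at most a convex combination of $16\varphi_l+1$ and 1. Hence $\varphi_{l+1}\le16\varphi_l^++1$. With $\psi_l=\max\{\varphi_l,1/16\}$, this gives $\psi_{l+1}\le32\psi_l$. So $V_l\psi_l$ is nonincreasing in $l$ and at least $\beta$, which proves (P3).

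**Step 3: The Benders instance.** For $v\in\mathbb R^s$, let $\bar v=(v,1,\dots,1)\in\mathbb R^n$. Take the subproblem
$$Q(y)-f^\top y=\min\{G(v)-f^\top\bar v:\ v\in[0,1]^s,\ \bar v\le y\}.$$
With an epigraph variable written as a difference of two nonnegative variables, this is a linear program of the required form, and $B\ge0$.

It is feasible exactly when $y_j\ge0$ for $j\le s$ and $y_j\ge1$ for $j>s$. By (P1), the choice $v_j=\min\{y_j,1\}$ is then optimal, so
$$Q(y)=G(v)+f^\top(y-\mathbf 1)^+\ge\beta .$$
We take $\hat z=(\mathbf 1,0)$, so that $d^*\ge\beta$.

Let $\ell$ be a piece of $G$ that is active at $v$, with gradient $g$. Let $I\subseteq\{1,\dots,s\}$ contain every $j$ with $v_j<1$. Consider the following inequality in $(y',\eta)$, where $j\notin I$ ranges up to $n$:
$$\eta\ge\ell(v)+\sum_{j\in I}g_j(y'_j-v_j)+\sum_{j\notin I}f_j(y'_j-1). \tag{6}$$
For feasible $y'$, put $v'_j=\min\{y'_j,1\}$. Since $g_j\le f_j$, the right-hand side of (6) is at most
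$$\ell(v')+f^\top(y'-\mathbf 1)^+\le Q(y').$$
So (6) is valid for $\mathcal E$, and at $y'=\bar v^\circ$ its right-hand side is at most $\ell(v^\circ)$. It is tight at $(\bar v,G(v))$, so by linear programming duality it is a Benders optimality cut.

We answer calls as follows.

- A classical call at an infeasible $y$ receives a violated lower bound on some $y_j$.
- A classical call at a feasible $y$ receives (6) with $v_j=\min\{y_j,1\}$ and $I=\{j\le s:y_j<1\}$. This cut is tight at $(y,Q(y))$.
- An MIS call receives (6) with $v=\mathbf 1$ and $I=\emptyset$, scaled by $1/w_0$. This cut has $\sigma=0$ and $\nu=G(\mathbf 1)/w_0$. It is optimal, because validity at $(\mathbf 1,G(\mathbf 1))$ forces $\nu\le\pi_0G(\mathbf 1)$ for every cut.

Each call thus requires at most one active piece of $G$ at one point. Suppose that all pieces used come from the functions $V_i\varphi_i$. By (P2), the point $(\bar v^\circ,0)$ then satisfies all returned cuts. Its distance from $\hat z$ is at most $s^{1/q}$, so the ratio is at least $2\alpha$ and the procedure fails.

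**Step 4: Revealing the coins.** We toss coins only when they are needed. We maintain a current level $i$, initially 1, and all coins of earlier levels have been tossed. Thus $\xi^i$ and all earlier $\varphi_l$ are known functions of $v$. By (P3), we can answer a call with a piece of some $V_l\varphi_l$ once we know a piece of $\varphi_i$ that is active at $v$ and has value at least $1/16$.

Suppose first that $a_i=1$. Toss the coin if this has not been done. We have $\varphi_i(v)<1/16$ only if $-1/16<\xi^i_1-\theta^i_1<1/8$, which holds for at most one outcome. In that case we pass to level $i+1$ and continue the same call. Otherwise we answer.

Suppose next that $a_i\ge2$. Scan the coordinates $j\le a_i$ with $\xi^i_j\le11/16$ in nondecreasing order of $\xi^i_j$. For each one, toss the coin of its pair if this has not been done. Stop at the first coordinate with offset $3/4$. There are three cases.

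1. *Such a coordinate is found.* Its piece has value at least $1/16$, and no unscanned coordinate has a piece of larger value. The scanned pieces and the averaging piece are known, so we answer.

2. *None is found, and at most half of the level's coins have been tossed.* Every unscanned coordinate has a piece of value below $1/16$. If a scanned piece has value at least $1/16$, we can answer. Otherwise $\xi^i_j-\theta^i_j>-1/16$ for all $j\le a_i$. Moreover, each of the at least $a_i/4$ untossed pairs has a member with offset 0 and $\xi^i_j>11/16$. The averaging piece is then at least
$$-\tfrac1{16}+\tfrac14\cdot\tfrac34-\tfrac1{16}=\tfrac1{16},$$
and again we answer.

3. *None is found, and more than half of the coins have been tossed.* We toss the remaining coins of the level for free, pass to level $i+1$, and continue the same call.

Once level $m$ has been passed, $G$ is known and we answer with any active piece.

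Call a toss *paid* if it is not free. The answers depend only on tossed coins, so each new toss is fair given the history. Each paid toss therefore ends the current call with conditional probability at least $1/2$. It follows that $k$ calls cause at most $2k$ paid tosses in expectation.

By Step 3, success requires passing all $m$ levels, and passing level $i$ takes at least $a_i/4$ paid tosses. By Markov's inequality, the probability of success, taken over the coins and the procedure's own randomness, is at most $8k/\sum_ia_i$. If the procedure succeeds with probability at least $1/2$ for every outcome of the coins, then (5) gives
$$k\ge\frac1{16}\sum_ia_i\ge\frac{H(200\alpha)}{32\ln32}\ge\frac{H(200\alpha)}{111}.\qquad∎$$

### A.7. Proof of Corollary 2

Fix $\alpha'\ge1$. For $f=0$ we have $H(\alpha')=0$. If $p>1$, then $\kappa(\alpha')=\lceil n/\alpha'^q\rceil$. If $p=1$, then $R_1=1$, and Corollary 1 applies.

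For $f=\mathbf 1$ and $p<\infty$, we have $H(\alpha')=(1/p+o(1))n\ln n$ and $\kappa(\alpha')\le n$. For $f=\mathbf 1$ and $p=\infty$, we have $H(\alpha')=0$ and $\kappa(\alpha')=\lceil2n/(\alpha'+1)\rceil$.

Now use Theorem 2 with these estimates at $\alpha'=\alpha/32$ and $\alpha'=200\alpha$. ∎

### A.8. Proof of Theorem 3

*Lower bound.* The bound $\Lambda$ is trivial for $f=0$. For $f\ne0$, take $\hat z=0$ and the subproblem
$$\min\{x\ge0:\ x\ge1,\ x+f^\top y\ge1\}.$$
Then $Q(y)=\max\{1+f^\top y,1\}$ and $d^*=1$. An MIS call maximizes $\pi_1+\pi_2$ subject to $\pi_1+\pi_2\le\pi_0$ and $\pi_2\,\omega^\top f+w_0\pi_0\le1$. Its unique solution has $\pi_2=0$ and $\pi_1=\pi_0=1/w_0$. Every call thus returns $\eta\ge1+f^\top y$, whose depth is $1/\Lambda$.

For $k\le n$, Theorem 1(b) and $F_k\le k^{1/q}\Lambda$ give $\rho_{\rm ad}(k)\ge\Psi(k)\ge R/k^{1/q}-\Lambda$. For $k>n$, this bound follows from $\rho_{\rm ad}(k)\ge\Lambda$ and
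$$R/n^{1/q}\le1+\|f\|_p\le2\Lambda. \tag{7}$$

*Upper bound.* The objective in Step 2 differs from $-\sum_j\ln\omega_j$ by an affine function. First-order optimality therefore gives, for every $w\in\Omega$,
$$\gamma\,w^\top\sigma^t\le D(w,\omega^t)-D(w,\omega^{t+1})+\big[\gamma(\omega^{t+1})^\top\sigma^t-D(\omega^{t+1},\omega^t)\big].$$
Put $s_j=\gamma\omega^t_j\sigma^t_j\ge0$, so that $\sum_js_j\le\gamma<1$. Maximizing the bracket over all positive vectors, coordinate by coordinate, bounds it by
$$-\sum_j\ln(1-s_j)\le-\ln(1-\gamma)=\ln(1+1/\varepsilon)=:K .$$

Let $\bar\sigma=\sum_t\sigma^t$, and take $w=\mathbf 1+v$ with $v\ge0$ and $\|v\|_q\le r$. Sum over $t$, and use $D(w,\mathbf 1)\le\mathbf 1^\top v$ and $\bar\sigma\ge0$. This yields $v^\top(\gamma\bar\sigma-\mathbf 1)\le kK$. Maximizing over $v$ gives
$$\|(\gamma\bar\sigma-\mathbf 1)^+\|_p\le kK/r .$$

Since $\omega^t\ge\mathbf 1$, the entries of $\min\{\gamma\bar\sigma,\mathbf 1\}$ sum to at most $k$. They lie in $[0,1]$, so this vector has $\ell_p$-norm at most $k^{1/p}$. Also $\Lambda\sum_t\pi_0^t\le k/r$. By Lemma 1(a), the summed cut has norm at most
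$$\frac{k^{1/p}+kK/r}\gamma+\frac kr\le(1+\varepsilon)^2k^{1/p}.$$

For $\omega\in\Omega$,
$$\|(\omega,f^\top\omega+r\Lambda)\|_q\le R+r+r\|f\|_p+r\Lambda\le R+3r\Lambda .$$
By Lemma 1(b), the summed cut has violation at least $kd^*/(R+3r\Lambda)$. Dividing by its norm proves the upper bound. The asymptotic statement follows by letting $\varepsilon\to0$ slowly. ∎

### A.9. Proof of Theorem 4

*Lower bound.* Theorem 3 gives $\rho_{\rm fix}(k)\ge\Lambda$. Choose $(g,g_0)\ge0$ with $\|(g,g_0)\|_p=1$ and $g^\top\mathbf 1+g_0F=R$. Put $a=g+g_0f$, so that $a/R$ is a probability vector.

For the $t$-th weight vector, let $m_t=a^\top\omega^t/R$. By Markov's inequality, the set $S_t=\{j:\omega^t_j<2m_t\}$ has probability at least $1/2$ under $a/R$. In any family of these sets, some index therefore belongs to at least half of them. Choosing such indices greedily gives a set $J$ that meets every $S_t$ and has $|J|\le1+\log_2k$.

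Take $\hat z=0$ and the subproblem
$$\min\{x\ge0:\ g_0x+a^\top y\ge R/2,\ \ y_j\ge1\ (j\in J)\}.$$
The inequality $g^\top y+g_0\eta\ge R/2$ is valid for $\mathcal E$, so $d^*\ge R/2$.

In call $t$, compare the violation earned per unit of normalization. The multiplier of the first row earns $1/(2m_t)$, and $\pi_0$ earns nothing. The multiplier of a row $j\in J\cap S_t$ earns $1/\omega^t_j>1/(2m_t)$ and is subject to no other constraint. Every optimal solution therefore uses only the rows $y_j\ge1$. Hence $(\mathbf 1_J,0)$ satisfies all returned cuts, and the ratio is at least $R/\big(2(1+\log_2k)^{1/q}\big)$.

*Upper bound.* For $k<4$, use Corollary 1 and $R_1\le R+\Lambda$. Otherwise let $s=\min\{n,\lfloor\log_4k\rfloor\}$, and group the coordinates by their residue modulo $s$.

For every vector $m$ of $s$ positive integers with sum at most $2s$, make the call with $w_0=\Lambda s^{1/q}$ and $\omega_j=m_i^{1/q}$ for $j$ in group $i$. There are $\binom{2s}s\le k$ such calls.

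Each group has at most $2n/s$ members, so $\|\omega\|_q\le4n^{1/q}$. Since $f$ is sorted, each group without its first member has total cost at most $F/s$. Treating the first $s$ coordinates by Hölder's inequality, we get $f^\top\omega\le\Lambda(2s)^{1/q}+2F$. By Lemma 1(b), every call has
$$\nu\ge\frac{d^*}{4R+3\Lambda s^{1/q}} . \tag{8}$$

Let $\hat z+(u,u_0)$ be a nearest point that satisfies all returned cuts, at distance $L>0$. For $q<\infty$, let $m_i$ be the least positive integer that is at least $sL^{-q}\sum_j|u_j|^q$, the sum being over group $i$. For $q=\infty$, let $m_i=1$. Then $\sum_im_i\le2s$, and the corresponding weights satisfy $u\le Ls^{-1/q}\omega$. Also $u_0-f^\top u\le\Lambda L$ by Hölder's inequality.

For this call, (1) gives
$$\nu\le Ls^{-1/q}(\omega^\top\sigma+w_0\pi_0)\le Ls^{-1/q}.$$
With (8), we obtain $d^*/L\le4R/s^{1/q}+3\Lambda$. If $s=n$, this is $O(\Lambda)$ by (7). Otherwise $s$ is of order $1+\log_2k$, and the bound follows. ∎
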